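# Approximate Wasserstein Procrustes Takes Time $n^{\Theta(d)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Wasserstein Procrustes problem: given two clouds of $n$ points in $\mathbb R^d$, find an orthogonal map and a one-to-one correspondence that minimize the total squared error. Deciding whether the optimum is zero takes time $f(d)\cdot\mathrm{poly}(n)$, and so does approximating it additively. Known guarantees on the *relative* error instead cost $n^{\Theta(d)}$. We prove that this cost is necessary. Under Gap-ETH, approximation within a factor $\gamma$ requires time $n^{\Omega(d/\gamma^5)}$. For every constant $\gamma>1$, this matches an algorithm based on nets and bipartite matchings, up to the constant in the exponent. Under ETH alone, no constant factor is attainable in time $f(d)\cdot\mathrm{poly}(n)$. The same lower bounds hold for the Euclidean Gromov–Wasserstein problem. Our reduction turns integer variables into rotation angles, and constraints into symmetric networks along which mass moves almost for free.

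## 1 Introduction

Unsupervised alignment seeks a correspondence between two data sets that describe the same objects in different coordinate systems. It is used to translate between word embeddings [1] and to register shapes [2].

Let $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$ be point clouds in $\mathbb R^d$, with repetitions allowed. We also view them as $d\times n$ matrices. Their Wasserstein distance $W$ is given by $W(X,Y)^2=\min_\pi\sum_i\|x_i-y_{\pi(i)}\|^2$, where $\pi$ ranges over permutations. The *Wasserstein Procrustes* problem is

$$\mathsf{OPT}\;\triangleq\;\min_{Q\in O(d)}W(QX,Y)^2. \tag{1}$$

Its solution is the maximum likelihood estimator under Gaussian noise [3]. For fixed $Q$ it is a bipartite matching problem, and for fixed $\pi$ it is solved by a singular value decomposition (SVD).

Two versions of (1) are fixed-parameter tractable in the dimension. An additive error of $\epsilon\|X\|_F\|Y\|_F$ is obtained by scanning a net of $O(d)$ whose size does not depend on $n$ [4, 5]. Whether $\mathsf{OPT}=0$ can be decided in time $d^{O(d)}$ times a polynomial in the input size [6, 7].

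Neither result gives a relative guarantee for clouds that are nearly congruent, which is the case of interest when the noise is low. Algorithms with such guarantees guess the partners of about $d$ points, and take time $n^{\Theta(d)}$ [8, 9]. This leaves the following question.

> *Can (1) be approximated within $1+\epsilon$, or within any constant, in time $f(d)\cdot\mathrm{poly}(n)$?*

We answer it in the negative under the Exponential Time Hypothesis (ETH). Under its gap version, Gap-ETH, we determine the order of the exponent. Throughout, a *$\gamma$-approximation* is a number in $[\mathsf{OPT},\gamma\cdot\mathsf{OPT}]$, and algorithms may be randomized.

**Our Contributions**

1. Under Gap-ETH, a $\gamma$-approximation requires time $n^{\Omega(d/\gamma^5)}$ (Theorem 2). A $(1+\epsilon)$-approximation can be computed in time $f(d,\epsilon)\cdot n^{O(d)}$ (Theorem 1). Hence the optimal exponent is $\Theta(d)$ for every constant $\gamma>1$.
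2. Under ETH, no constant factor is achievable in time $f(d)\cdot\mathrm{poly}(n)$ (Theorem 3). If Learning with Errors is exponentially hard, then even a factor $2^{o(\sqrt d)}$ is impossible in time $2^{\mathrm{poly}(d)}\cdot\mathrm{poly}(n)$ (Theorem 4).
3. All the lower bounds also hold for the Gromov–Wasserstein problem [10] with squared Euclidean distances,

$$\mathsf{GW}\;\triangleq\;\min_{P}\sum_{i,j,k,l}\big(\|x_i-x_k\|^2-\|y_j-y_l\|^2\big)^2P_{ij}P_{kl}, \tag{2}$$

where $P$ ranges over doubly stochastic matrices.

## 2 Alignment through Local Nets

We begin with the upper bound. It combines known ideas, and we include it to show that our lower bound is tight. Guessing a few correspondences goes back to [8, 9], and a grid refinement was used in the plane in [11]. Solving one bipartite matching at each point of a low-dimensional net is the technique of [12] for sparse PCA and of [4] for (1).

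Consider the space $\mathcal V=\{AX:A\in\mathbb R^{d\times d}\}$ with the Frobenius norm. Its dimension is at most $d^2$. For $Z\in\mathcal V$, the procedure $\mathrm{Round}(Z)$ finds the orthogonal $Q$ minimizing $\|QX-Z\|_F$, and then the best matching between $QX$ and $Y$.

A *seed* is a point $AX\in\mathcal V$ obtained by choosing points of $X$ that form a basis of its span, and letting $A$ send each of them to a point of $Y$. There are at most $n^{2d}$ seeds. One of them lies within $d\sqrt{\mathsf{OPT}}$ of an optimally rotated copy of $X$, so a small net around it suffices.

> **Algorithm 1.** *Input:* $X$, $Y$ and $\epsilon\in(0,1)$.
> 1. Apply Round to every seed. Let $\hat\delta^2$ be the smallest cost found. If it is zero, return that solution.
> 2. Around every seed, build an $\epsilon\hat\delta/(18d)$-net of the ball of radius $d\hat\delta$ in $\mathcal V$.
> 3. Apply Round to every net point, and return the best solution.

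**Theorem 1.** *Algorithm 1 returns a solution of cost at most $(1+\epsilon)\mathsf{OPT}$, using $(2d/\epsilon)^{O(d^2)}\cdot n^{2d}$ SVDs and bipartite matchings.*

The proof is in Section 7.1.

## 3 Hardness through Integer Constraints

Since the case $\mathsf{OPT}=0$ is easy, a reduction must create a gap between two positive values. The triangle inequality is an obstacle. If $Q_1,Q_2,Q_3$ each align part of the data well, then $Q_1Q_2^{-1}Q_3$ aligns it with at most three times the distance. We therefore reduce from a problem that stays hard when constraints are relaxed by such combinations.

An *integer system* has variables $\theta_1,\dots,\theta_m$ and $E$ constraints. Constraint $e$ consists of a scope $I_e\subseteq[m]$ with $1\le |I_e|\le3$ and a nonempty list $R_e\subseteq\{-B,\dots,B\}^{I_e}$, where $B\ge1$. For an integer $L\ge0$, define

$$R_e^{(L)}=\{r_0+\dots+r_L-r'_1-\dots-r'_L\;:\;r_i,r'_i\in R_e\}.$$

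These sets increase with $L$. The system is *satisfiable* if some $\theta\in\mathbb Z^m$ has $\theta|_{I_e}\in R_e$ for all $e$. It is *$(L,\varphi)$-far* if every $\theta\in\mathbb Z^m$ has $\theta|_{I_e}\notin R_e^{(L)}$ for at least $\varphi E$ constraints.

### 3.1 Constraints as Point Clouds

We give each variable its own plane. Large regular polygons force a good $Q$ to rotate plane $j$ by approximately $2\pi\theta_j/N$ for an integer $\theta_j$.

For each constraint, both clouds receive the same family of trees, which these rotations permute. The trees are densely sampled. Shifting mass along a unit segment in $K$ steps costs only $1/K$, so transport inside a tree is almost free. Andoni, Naor and Neiman [13] used this effect to embed snowflaked metrics in Wasserstein space. Here the network must also be invariant under the rotations.

Each cloud has one extra point per constraint, and $\theta$ determines the tree in which the extra point of $X$ lands. Two trees come close only if their indices differ by an element of $R_e-R_e$. The transport cost then counts how many such differences are needed to reach the extra point of $Y$. Section 6 gives the construction, which yields the following.

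**Lemma 1.** *Given an integer system and $L\ge2$, one can construct in time $(mELB)^{O(1)}$ a number $\lambda>0$ and two $n$-point clouds in dimension $2m+1$, with integer coordinates of magnitude $n^{O(1)}$, such that:*

- *if the system is satisfiable, then $\mathsf{OPT}\le\lambda$;*
- *if it is $(L,\varphi)$-far and $\varphi L\ge2$, then $\mathsf{OPT}\ge\varphi L\lambda/2000$.*

*The same holds for $\mathsf{GW}$, with a different $\lambda$.*

The dimension is independent of the number of constraints and of the sizes of their lists. This is what makes the final bound tight.

### 3.2 Creating the Gap

An *agreement game* has $m$ players and a collection of tests. Player $u$ chooses a label $a_u$ from a set $\Sigma_u$. A test $e$ involves two distinct players $u,v$, and passes if $f_e(a_u)=f'_e(a_v)$ for given maps $f_e,f'_e$. The *value* of the game is the largest fraction of tests that one labeling passes.

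We encode labels as integers so that short signed sums can be decoded. The decoding argument follows Arora, Babai, Stern and Sweedyk [14].

**Lemma 2.** *Let $L\ge2$. An agreement game with $m$ players, $E$ tests and at most $S$ labels per player can be converted, in time $(mEB)^{O(1)}$, to an integer system with $m$ variables, $O(E)$ constraints and $B=(LS)^{O(L)}$. If the game has value $1$, the system is satisfiable. If its value is below $1/(2(2L+1)^2)$, the system is $(L,\frac12)$-far.*

Fix constants $\alpha\in(0,1)$ and $\Delta$. A *gap formula* is a 3-CNF formula with $s$ clauses, in which each variable occurs at most $\Delta$ times. It is promised that either the formula is satisfiable, or every assignment violates at least $\alpha s$ clauses. Gap-ETH [15, 16] states that for some $\alpha,\Delta$ and $\beta>0$, no randomized algorithm decides gap formulas in time $O(2^{\beta s})$.

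We distribute the clauses among the players at random, as do Dinur and Manurangsi [17] and Manurangsi [18]. We need an explicit dependence on the soundness, so we give a direct proof.

**Lemma 3.** *Let $\eta\in(0,1)$ and $2\le m\le s^{1/3}$. A gap formula can be converted, in randomized time $2^{O(s/(\eta^2m))}$, to an agreement game with $m$ players, $\binom m2$ tests and $2^{O(s/(\eta^2m))}$ labels per player. With probability $1-o(1)$ as $s\to\infty$, the game has value $1$ if the formula is satisfiable, and value below $\eta$ otherwise.*

Composing the three lemmas gives our main result.

**Theorem 2.** *Assume Gap-ETH. There is a constant $c>0$ such that for every $\gamma\ge1$ and every fixed dimension $d\ge\gamma^5/c$, no algorithm approximates $\mathsf{OPT}$, or $\mathsf{GW}$, within a factor $\gamma$ in time $O(n^{cd/\gamma^5})$.*

In particular, for any function $f$, no constant factor is attainable in time $f(d)\,n^{o(d)}$, and no factor $o(d^{1/5})$ is attainable in time $f(d)\,\mathrm{poly}(n)$.

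Most of this survives under ETH [19], which we take to say that 3-SAT with $s$ clauses has no randomized $2^{o(s)}$-time algorithm.

**Theorem 3.** *Assume ETH. The following hold for both $\mathsf{OPT}$ and $\mathsf{GW}$.*

*(a) For no computable $f$ is there a constant-factor approximation in time $f(d)\,\mathrm{poly}(n)$.*

*(b) There is a constant $b$ such that, for any efficiently computable $\gamma=\gamma(d)\ge1$ with $\gamma^5\log^bd\le d$ for large $d$, there is no $\gamma$-approximation in time $2^{\mathrm{poly}(d)}\,n^{O(d/(\gamma^5\log^bd))}$.*

### 3.3 Larger Factors

Passing from $R_e$ to $R_e^{(L)}$ preserves affine equations and congruences. This lets us encode Learning with Errors (LWE) [20].

Let $q\in[k^5,2k^5]$ be prime, let $A\in\mathbb Z_q^{k\times k}$ be uniform, and let $x\in\mathbb Z^{2k}$ have independent discrete Gaussian entries of width $\sqrt k$. By the *exponential LWE assumption* we mean that for some $\beta>0$, no $O(2^{\beta k})$-time algorithm distinguishes $(A,[A\;I]x\bmod q)$ from uniform with constant advantage.

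**Theorem 4.** *Under the exponential LWE assumption, neither $\mathsf{OPT}$ nor $\mathsf{GW}$ can be approximated within $2^{o(\sqrt d)}$ in time $2^{\mathrm{poly}(d)}\,\mathrm{poly}(n)$.*

**Remark 1.** Stable invariant learning [21] asks for feature maps $\Phi$ with $\sqrt{\mathsf{OPT}}\le\|\Phi(X)-\Phi(Y)\|\le D\sqrt{\mathsf{OPT}}$. Two evaluations of such a map give a $D^2$-approximation. Under Gap-ETH, evaluating it therefore takes time $n^{\Omega(d/D^{10})}$, whatever the architecture.

## 4 Related Work

To our knowledge, no earlier result excludes even a $(1+\epsilon)$-approximation of (1) in time $f(d,\epsilon)\,\mathrm{poly}(n)$.

The closest lower bound is due to Cabello, Giannopoulos and Knauer [22]. They show that deciding whether one point set is congruent to a *subset* of another is W[1]-hard in the dimension. There the zero-cost case is already hard, whereas for (1) it is tractable [6, 7]. In unbounded dimension, (1) contains graph isomorphism [23], but this gives no bound of the form $n^{\Omega(d)}$.

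On the algorithmic side, Klein and Veltkamp [8] and Jubran et al. [9] obtain approximation factors that depend on $d$. In the plane, Bhattacharjee, Campbell and Shome [24] show that $n(n-1)$ permutations suffice to contain an optimal one for every rotation.

A separate line of work studies planted Gaussian instances [3, 4, 25, 26], where polynomial-time recovery is possible in several regimes of growing dimension. Our results show that these algorithms have no worst-case counterpart with bounded relative error.

Computing Gromov–Wasserstein distances between general finite metric spaces is NP-hard [27, 28]. Algorithms for (2) that exploit a small dimension are given in [29].

## 5 Conclusions

Under Gap-ETH, approximating Wasserstein Procrustes within any constant factor greater than one takes time $n^{\Theta(d)}$. Thus relative error is harder than both exact congruence and additive error. The lower bound extends to Gromov–Wasserstein alignment and to stable invariant features. We have not determined the best dependence of the exponent on $\gamma$. In particular, we do not know whether some factor depending only on $d$ is attainable in time $f(d)\,\mathrm{poly}(n)$.

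# Supplemental Material

## 6 Construction of the Point Clouds

Given an integer system and $L$, set

$$d=2m+1,\qquad N=2(2L+1)B+1,\qquad \sigma=\frac1{2N^2},\qquad g=\frac{\sigma}{2EL},\qquad K=\frac{5N^3}{g^2}.$$

Note that $N$ is odd and $K$ is an integer. Identify $\mathbb R^d$ with $\mathbb C^m\times\mathbb R$, and call the last coordinate the *height*. Let $u_j$ be the vector with entry $1$ in the $j$th complex coordinate and zeros elsewhere, and let $u_0$ be the vertical unit vector. Put $\omega=\exp(2\pi\mathrm i/N)$. For $\theta\in\mathbb Z_N^m$, let $Q_\theta$ multiply coordinate $j$ by $\omega^{\theta_j}$ and preserve the height.

**Trees.** Fix a constraint $e$, write $I=I_e$, and choose $r_0\in R_e$. Let $v_1,\dots,v_T$ be the differences $r-r_0$ for $r\in R_e\setminus\{r_0\}$. They are nonzero modulo $N$, and $T<N^3$.

For $a\in\mathbb Z_N^I$, let $p_a=\sum_{j\in I}\omega^{a_j}u_j\in\mathbb C^m$. The tree $\mathcal T_a$ consists of a *mast* $\{p_a\}\times[0,2T]$ and, for each $t\in[T]$, an *arm*

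$$\Big\{\big((1-\tau)p_a+\tau p_{a+v_t},\;2t-1+\tau\big)\;:\;0\le\tau\le1-\frac{g}{\|p_{a+v_t}-p_a\|}\Big\}.$$

The arm leaves mast $a$ and stops at horizontal distance $g$ from mast $a+v_t$.

Divide every arm, and every mast segment between consecutive integer heights, into $K$ equal parts. Let $\mathcal B_e$ be the set of all division points and endpoints, over all $a$. Since $Q_\theta\mathcal T_a=\mathcal T_{a+\theta|_I}$, every $Q_\theta$ preserves $\mathcal B_e$. With $+$ denoting multiset union, define

$$X_e=\mathcal B_e+\{(p_0,0)\},\qquad Y_e=\mathcal B_e+\{(p_{r_0},0)\}.$$

**Core.** Number the constraints $1,\dots,E$, and raise $X_e$ and $Y_e$ by height $3N^3e$. Let $X^\circ$ be the union of the raised clouds $X_e$ and their negatives. Define $Y^\circ$ likewise. These $2E$ pieces occupy height intervals at distance at least $1$ from each other. Let $n^\circ=|X^\circ|=|Y^\circ|$. Every core point has norm at most $H=6N^3E$.

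**Anchors.** Let $\rho=dn^\circ H/g$. The multiset $\mathcal A$ consists of:

- the points $(\rho+4j-2)\,\omega^au_j$ and $(\rho+4j)\,\mathrm i\omega^au_j$, for $j\in[m]$ and $a\in\mathbb Z_N$;
- $N$ copies of $2\rho u_0$ and $2N$ copies of $-\rho u_0$.

Every $Q_\theta$ preserves $\mathcal A$. A centered regular $N$-gon of radius $r$ has second moment matrix $Nr^2/2$ times the identity on its plane. Hence

$$N\rho^2\|z\|^2\;\le\;\sum_{w\in\mathcal A}\langle z,w\rangle^2\;\le\;6N\rho^2\|z\|^2\qquad\text{for all }z\in\mathbb R^d. \tag{3}$$

The clouds are $X=X^\circ+\mathcal A$ and $Y=Y^\circ+\mathcal A$. Both sum to zero, and both have $n=(mELB)^{O(1)}$ points. We round their coordinates at the end of Section 7.2.

## 7 Proofs

### 7.1 Guarantees of Algorithm 1 – Proof of Theorem 1

Let $(Q_\star,\pi_\star)$ be optimal and $\delta=\sqrt{\mathsf{OPT}}$. We may assume $X\neq0$. The matrix $Q$ chosen by $\mathrm{Round}(Z)$ satisfies $\|QX-Z\|_F\le\|Q_\star X-Z\|_F$. By the triangle inequality,

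$$W(QX,Y)\le\delta+2\|Z-Q_\star X\|_F. \tag{4}$$

We claim that some seed $Z$ has $\|Z-Q_\star X\|_F\le d\delta$. This is a weighted form of the standard maximum-volume argument. For $\zeta>0$, put $w_i=\|Q_\star x_i-y_{\pi_\star(i)}\|+\zeta$. Among all bases $\{x_l:l\in J\}$ of the span of $X$, choose one maximizing

$$\mathrm{vol}(x_l:l\in J)\Big/\prod_{l\in J}w_l.$$

Write $x_i=\sum_{l\in J}c_{il}x_l$. Replacing $x_l$ by $x_i$ multiplies the volume by $|c_{il}|$, so $|c_{il}|\le w_i/w_l$. If $Ax_l=y_{\pi_\star(l)}$ for $l\in J$, then

$$\|(A-Q_\star)x_i\|\le\sum_{l\in J}|c_{il}|w_l\le dw_i.$$

There are finitely many seeds, so letting $\zeta\to0$ proves the claim.

By (4), $\delta\le\hat\delta\le3d\delta$. The ball around the good seed therefore contains $Q_\star X$, and some net point is within $\epsilon\delta/6$ of $Q_\star X$. By (4) again, that point yields cost at most $(1+\epsilon/3)^2\delta^2\le(1+\epsilon)\mathsf{OPT}$. A cubic grid in $\mathcal V$ gives a net of size $(2d/\epsilon)^{O(d^2)}$. ∎

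Exact arithmetic is not needed. Suppose the points are integral with norms at most $M$. A matching of cost below $1/(2M)^2$ changes every inner product by less than $1$. It thus preserves all inner products, and has cost zero for a suitable $Q$. So either $\delta=0$ or $\delta\ge1/(2M)$. Numerical errors enter (4) additively, and polynomially many bits suffice to find the permutation.

### 7.2 Guarantees of the Construction – Proof of Lemma 1

**Step 1: distances between trees.** We show that for $a\ne b$,

$$\mathrm{dist}(\mathcal T_a,\mathcal T_b)\ge g,\qquad\text{and}\qquad \mathrm{dist}(\mathcal T_a,\mathcal T_b)\ge\sigma\ \text{ unless }b-a\in\{\pm v_1,\dots,\pm v_T\}. \tag{5}$$

*Two masts.* We have $4/N\le2\sin(\pi/N)\le\|p_a-p_b\|\le2\sqrt3$.

*Mast $b$ and arm $t$ of tree $a$.* If $b=a+v_t$, their horizontal distance is at least $g$ by construction. Suppose $b\neq a+v_t$. All points $p_c$ have the same norm, which is less than $2$. So for $c\in\{a,a+v_t\}$,

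$$\langle p_b,p_b-p_c\rangle=\tfrac12\|p_b-p_c\|^2\ge8/N^2.$$

By linearity, $\langle p_b,p_b-z\rangle\ge8/N^2$ for every $z$ on the segment $[p_a,p_{a+v_t}]$. Hence $\|p_b-z\|\ge4/N^2$.

*Two arms.* Arms with different indices $t$ differ in height by at least $1$. Consider arm $t$ of both trees, and a coordinate $j$ with $a_j\ne b_j$. At equal parameters $\tau$, the arms differ in that coordinate by

$$|\omega^{a_j}-\omega^{b_j}|\cdot|1-\tau+\tau\omega^{v_{t,j}}|\;\ge\;\frac4N\,\Big|\cos\frac{\pi v_{t,j}}N\Big|\;\ge\;\frac4N\sin\frac\pi{2N}\;\ge\;\frac4{N^2}.$$

The second inequality uses that $N$ is odd. Now take parameters $\tau,\tau'$. If $|\tau-\tau'|\ge\sigma$, the heights differ by at least $\sigma$. Otherwise the horizontal distance is at least $4/N^2-2\sqrt3\,\sigma\ge\sigma$. This proves (5).

**Step 2: the cost of one constraint.** Represent each $\theta_j\in\mathbb Z_N$ by the unique integer of magnitude at most $(2L+1)B$. Let $c_e(\theta)=W(Q_\theta X_e,Y_e)^2$. We show that

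$$\theta|_I\in R_e\ \Rightarrow\ c_e(\theta)\le2g^2,\qquad\qquad\theta|_I\notin R_e^{(L)}\ \Rightarrow\ c_e(\theta)\ge Lg^2. \tag{6}$$

By Lemma 4 in Section 8, $c_e(\theta)$ is the least sum of squared step lengths of a path through $\mathcal B_e$ between $(p_{r_0},0)$ and $(p_{\theta|_I},0)$.

If $\theta|_I=r_0$, this is zero. If $\theta|_I=r_0+v_t$, climb mast $r_0$, follow arm $t$, jump to the nearest division point of mast $r_0+v_t$, and descend. The two masts cost at most $4T/K$. The arm has squared length at most $13$, so it costs at most $13/K$. The jump costs at most $g^2+1/K^2$. The total is at most $g^2+5N^3/K=2g^2$.

Conversely, suppose a path costs less than $Lg^2$, which is at most $\sigma^2$. By (5), it changes trees fewer than $L$ times, and each change adds some $\pm v_t$ to the index of the tree. So $\theta|_I$ is congruent modulo $N$ to an element of $R_e^{(L)}$. Both vectors have entries of magnitude at most $(2L+1)B$, so they are equal. This proves (6).

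**Step 3: satisfiable systems.** Let $\theta$ satisfy the system. Apply $Q_\theta$, match the anchors at no cost, and match each of the $2E$ pieces separately. A piece and its negative have the same cost. By (6),

$$\mathsf{OPT}\le4Eg^2. \tag{7}$$

**Step 4: far systems.** Let the system be $(L,\varphi)$-far. A matching that mixes two pieces costs at least $1$, and $1\ge2\varphi ELg^2$. Hence (6) gives

$$W(Q_\theta X^\circ,Y^\circ)^2\ge2\varphi ELg^2\qquad\text{for all }\theta. \tag{8}$$

Consider any solution $(Q,\pi)$ of cost $C<1$. It matches each point to one whose norm differs by less than $1$. Distinct anchor norms differ by at least $2$, and all exceed $H+2$. So core points are matched to core points, and each anchor is matched to an anchor of the same norm.

It follows that $\|Qu_0-u_0\|\le1/\rho$, and that for each $j$ there are $a,b\in\mathbb Z_N$ with

$$\|Qu_j-\omega^au_j\|\le1/\rho,\qquad\|Q(\mathrm iu_j)-\mathrm i\omega^bu_j\|\le1/\rho.$$

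The vectors $Qu_j$ and $Q(\mathrm iu_j)$ are orthogonal, so $|\sin(2\pi(a-b)/N)|\le2/\rho$. If $a\ne b$, then since $N$ is odd the left side is at least $\sin(\pi/N)\ge2/N>2/\rho$. Thus $a=b$. Call this value $\theta_j$.

We have bounded $Q-Q_\theta$ on an orthonormal basis, so $\|Q-Q_\theta\|_2\le\sqrt d/\rho$. Therefore

$$W(Q_\theta X^\circ,Y^\circ)\le\sqrt C+\sqrt{dn^\circ}\,H/\rho\le\sqrt C+g.$$

By (8), $\sqrt C\ge g(\sqrt{2\varphi EL}-1)\ge\frac g2\sqrt{2\varphi EL}$, using $\varphi L\ge2$. Solutions of cost at least $1$ satisfy the same bound. Hence

$$\mathsf{OPT}\ge\tfrac12\varphi ELg^2. \tag{9}$$

**Step 5: Gromov–Wasserstein.** By (3), the least eigenvalue of $XX^\top$ is at least $N\rho^2$. For a far system, Lemma 5 in Section 8 and (9) give

$$\mathsf{GW}\ge\tfrac32N\rho^2\varphi ELg^2. \tag{10}$$

For a satisfiable system, take the solution of Step 3. Rotate and relabel so that $x_i$ is matched to $y_i$, and let $\epsilon_i=\|x_i-y_i\|$. Pairs of anchors contribute nothing to (2). A core point $i$ and an anchor $w$ contribute, in each order,

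$$\big(\|x_i\|^2-\|y_i\|^2-2\langle x_i-y_i,w\rangle\big)^2\le8H^2\epsilon_i^2+8\langle x_i-y_i,w\rangle^2.$$

An ordered pair $i,k$ of core points contributes at most $16H^2(\epsilon_i+\epsilon_k)^2$. There are $(d+2)N$ anchors, and $\sum_i\epsilon_i^2\le4Eg^2$. By (3) and the choice of $\rho$,

$$\mathsf{GW}\le\big(16(d+2)NH^2+96N\rho^2+64n^\circ H^2\big)\sum_i\epsilon_i^2\le400N\rho^2Eg^2. \tag{11}$$

**Step 6: rounding.** The ratio of (9) to (7) is $\varphi L/8$, and that of (10) to (11) exceeds $\varphi L/300$.

Moving every point by at most $\zeta\le1$ changes $\sqrt{\mathsf{OPT}}$ by at most $2\sqrt n\,\zeta$, and $\sqrt{\mathsf{GW}}$ by $O(n\rho\zeta)$. All four bounds above are at least $g^2$. So rounding to a grid of mesh $(mELB)^{-O(1)}$ weakens each of them by at most a factor $2$. Both ratios remain above $\varphi L/2000$.

Finally, scale the grid to the integers. The coordinates have magnitude $n^{O(1)}$, because $m,E,L,B\le n$. ∎

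### 7.3 Proof of Lemma 2

Let $\ell=2L+1$. Choose a prime $p$ with $\max(S,2\ell)<p\le2\max(S,2\ell)$. Identify each $\Sigma_u$ with a subset of $[S]$, and define

$$h(a)=\sum_{k=0}^{2\ell-1}(a^k\bmod p)\,(4\ell p)^k.$$

Then $0\le h(a)\le B$, where $B=(4\ell p)^{2\ell}$. This is the usual power-sum encoding, and it has the following property:

$$x\in\mathbb Z^{S},\quad\|x\|_1\le2\ell,\quad\sum_ax_ah(a)=0\qquad\Longrightarrow\qquad x=0. \tag{12}$$

Indeed, each digit sum $\sum_ax_a(a^k\bmod p)$ is smaller in magnitude than the base, so all of them vanish. Since $x$ has at most $2\ell$ nonzero entries, the Vandermonde determinant gives $x\equiv0\pmod p$. As $|x_a|<p$, we get $x=0$.

For a test $e$ on players $u,v$, take the scope $\{u,v\}$ and the list

$$R_e=\{(h(a),h(b)):f_e(a)=f'_e(b)\}.$$

If some list is empty, the game has value below $1$. We then output instead the two constraints $\theta_1\in\{0\}$ and $\theta_1\in\{1\}$, which form an $(L,\frac12)$-far system. Assume from now on that no list is empty.

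If a labeling passes all tests, then $\theta_u=h(a_u)$ satisfies the system.

Suppose the system is not $(L,\frac12)$-far. Then for some $\theta$, more than half of the tests have $(\theta_u,\theta_v)\in R_e^{(L)}$. Call these tests *good*.

For a good test, $(\theta_u,\theta_v)$ is a signed sum of $\ell$ elements of $R_e$ whose signs add up to $1$. Collecting terms on each side gives vectors $x^u\in\mathbb Z^{\Sigma_u}$ and $x^v\in\mathbb Z^{\Sigma_v}$ with $\|x^u\|_1,\|x^v\|_1\le\ell$. They satisfy $\theta_u=\sum_ax^u_ah(a)$, and likewise for $v$. By (12), $x^u$ is the same for all good tests involving $u$.

Every pair in the signed sum passes the test. So for every value $z$,

$$\sum_{a:f_e(a)=z}x^u_a=\sum_{b:f'_e(b)=z}x^v_b.$$

These quantities add up to $1$ over $z$, so one of them is nonzero. Hence some pair in $\mathrm{supp}(x^u)\times\mathrm{supp}(x^v)$ passes the test.

Let each player involved in a good test choose independently and uniformly from $\mathrm{supp}(x^u)$, and let the others choose arbitrarily. Each good test passes with probability at least $1/\ell^2$. The value of the game is therefore at least $1/(2\ell^2)$. ∎

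### 7.4 Proof of Lemma 3

Set

$$\xi=\frac{\alpha}{14\Delta},\qquad\kappa=\frac{\xi\eta^2}2,\qquad A=\Big\lceil\frac{\ln(1/\xi)}\kappa\Big\rceil=O(\eta^{-2}).$$

Each clause draws $2A$ independent uniform indices from $[m]$, and is given to those players. By the Chernoff bound, with probability $1-o(1)$ no player receives more than $4As/m$ clauses. Otherwise we abort.

The labels of a player are the assignments to the variables of its clauses that satisfy all those clauses. There are at most $2^{12As/m}$ of them. If a player has no label, the formula is unsatisfiable and we output a game of value $0$. For each pair of players, the test checks that their labels agree on their shared variables. A satisfiable formula gives value $1$.

**A property of the random indices.** Let $\Gamma$ be a symmetric relation on $[m]$. Call an ordered pair $(u,v)$ *thin* if $u$ and $v$ have fewer than $\kappa m$ common neighbors in $\Gamma$. For $U\subseteq[m]$, call $(\Gamma,U)$ *admissible* if $|U|\ge\eta m/2$ and at most $\xi|U|^2$ pairs in $U\times U$ are thin.

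Fix an admissible pair. For a clause $c$, let $u(c)$ be the first of its first $A$ indices that lies in $U$. If there is none, call $c$ *lost*. Consider an ordered pair $(c,c')$ of distinct clauses that share a variable. Call it *unverified* if neither clause is lost, and none of the last $A$ indices of $c$ is a common neighbor of $u(c)$ and $u(c')$.

A clause is lost with probability at most $(1-\eta/2)^A\le\xi$. Given that neither clause is lost, $u(c)$ and $u(c')$ are independent and uniform in $U$. So a pair is unverified with probability at most $\xi+(1-\kappa)^A\le2\xi$.

Let $Z$ count the lost clauses and the unverified pairs. Each clause shares variables with at most $3\Delta$ others. Hence $\mathbb EZ\le7\Delta\xi s=\alpha s/2$, and redrawing the indices of one clause changes $Z$ by at most $7\Delta$. McDiarmid's inequality gives

$$\Pr[Z\ge\alpha s]\le\exp\big(-\alpha^2s/(98\Delta^2)\big).$$

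There are at most $2^{m^2+m}=2^{o(s)}$ admissible pairs. So with probability $1-o(1)$, we have $Z<\alpha s$ for all of them. Assume this event.

**Soundness.** Suppose a labeling passes at least an $\eta$ fraction of the tests. Let $\Gamma$ consist of the ordered pairs of players whose labels agree, including the diagonal. Then $|\Gamma|\ge\eta m^2$.

We find $U$ by dependent random choice [30]. Let $U$ be the neighborhood of a uniformly random player, and let $t(U)$ count the thin pairs in $U\times U$. Then $\mathbb E|U|^2\ge\eta^2m^2$ and $\mathbb E\,t(U)\le\kappa m^2$. So some choice of $U$ satisfies

$$|U|^2-t(U)/\xi\ge\eta^2m^2/2,$$

which makes $(\Gamma,U)$ admissible.

Discard the lost clauses and the first clause of each unverified pair. This removes fewer than $\alpha s$ clauses. Assign the variables of each remaining clause $c$ according to the label of $u(c)$, which satisfies $c$.

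These assignments are consistent. If two remaining clauses $c,c'$ share a variable, then some player holding $c$ agrees with both $u(c)$ and $u(c')$. All three players hold that variable, so they give it the same value.

We have found an assignment violating fewer than $\alpha s$ clauses. By the promise, the formula is satisfiable. ∎

### 7.5 Proofs of Theorems 2 and 3

Let $\gamma\ge1$ and $5\le d\le s^{1/3}$. Apply Lemmas 3, 2 and 1 to a gap formula, with

$$m=\lfloor(d-1)/2\rfloor,\qquad L=\lceil5000\gamma\rceil,\qquad\eta=\frac1{2(2L+1)^2},\qquad\varphi=\frac12.$$

If $d$ is even, append a zero coordinate. This does not change $\mathsf{GW}$. It also does not change

$$\mathsf{OPT}=\|X\|_F^2+\|Y\|_F^2-2\max_\pi\Big\|\sum_iy_{\pi(i)}x_i^\top\Big\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm.

The resulting gap is $L/4000>\gamma$, so a $\gamma$-approximation decides the formula with bounded error. Moreover, $\log S=O(L^4s/m)$ and $\log B=O(L^5s/m)$. Hence, for a constant $C$ depending only on $\alpha$ and $\Delta$,

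$$\text{both }n\text{ and the time of the reduction are at most }\ 2^{C\gamma^5s/d}. \tag{13}$$

**Theorem 2.** Take $c=\min(1/5,\beta/C)$, and fix $d\ge\gamma^5/c$. Suppose there is a $\gamma$-approximation running in time $O(n^{cd/\gamma^5})$. By (13), the reduction and the algorithm each take time $O(2^{Ccs})\le O(2^{\beta s})$. This contradicts Gap-ETH. ∎

**Theorem 3(a).** We use the theorem of Guruswami et al. [31]. Under ETH there is $\epsilon_0>0$ such that, for binary constraint satisfaction problems with $k$ variables, no $f(k)\cdot\mathrm{poly}$-time algorithm distinguishes value $1$ from value at most $1-\epsilon_0$.

Given such an instance, create one player per variable and one per constraint. A constraint player chooses a satisfying pair of values, and is tested against each of its two variables. This is a projection game, and hence an agreement game. Its value is $1$ or at most $1-\epsilon_0/2$, respectively.

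By Rao's theorem [32], its $t$-fold parallel repetition has value $1$ or at most $\exp(-\Omega(\epsilon_0^2t))$, independently of the alphabet size. For constant $\gamma$, a constant $t$ brings this below $\eta$. Lemmas 2 and 1 then produce clouds of polynomial size in dimension $k^{O(1)}$, with gap greater than $\gamma$. An $f(d)\,\mathrm{poly}(n)$-time approximation would contradict [31].

**Theorem 3(b).** We use Dinur's PCP theorem [33], followed by the standard reduction to bounded occurrences. For an absolute constant $b$, it converts a 3-SAT instance with $s_0$ clauses, in polynomial time, to a gap formula with $s$ clauses, where $s_0\le s\le s_0\log^{b-1}s_0$.

Suppose the algorithm exists, with prefactor $O(2^{d^a})$ for some $a\ge1$. Take $d=\lfloor s^{1/(3a)}\rfloor$. By (13), the total time is

$$2^{O(s^{1/3})+O(s/\log^bs)}=2^{o(s_0)},$$

contradicting ETH. ∎

### 7.6 Proof of Theorem 4

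Let $(A,b)$ be the input, and view $M=[A\;I]$ as an integer matrix with entries in $[0,q)$. Let $w=\lceil C\log k\rceil$ for a large constant $C$. Split the rows into $w$ groups and the columns into $2w$ groups, each of size at most $\lceil k/w\rceil$. Denote the blocks by $M_{ij}$ and $b_i$.

Introduce integer vector variables $x_j$ and $y_{ij}$, for $i\in[w]$ and $j\in[2w]$, and impose

$$\|x_j\|_\infty\le k,\qquad y_{ij}=y_{i,j-1}+M_{ij}x_j,\qquad y_{i,2w}\equiv b_i\pmod q,$$

where $y_{i0}$ stands for $0$. For each constraint, list its solutions with entries of magnitude at most $B_0=2k^2q$.

Set $L=k$. Pack each vector into one integer, using its entries as signed digits in base $2(2L+1)B_0+1$. Packing is additive, and it is injective on vectors with entries of magnitude at most $(2L+1)B_0$. We obtain an integer system with $m,E=\Theta(w^2)$ and $\log B=O(k/C)$.

For an LWE input, $\|x\|_\infty\le k$ with probability $1-o(1)$, and then the system is satisfiable.

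Now suppose some $\theta$ has $\theta|_{I_e}\in R_e^{(L)}$ for every $e$. By injectivity, each variable unpacks to the same vector in all its constraints. The equations and congruences still hold, because the signs in the definition of $R_e^{(L)}$ add up to $1$. Hence $b\equiv Mx\pmod q$ for some $x$ with $\|x\|_\infty\le(2L+1)k\le3k^2$.

There are at most $(7k^2)^{2k}=o(q^k)$ such vectors. So for uniform $b$, the system is $(L,1/E)$-far with probability $1-o(1)$.

Lemma 1 gives clouds with $d=\Theta(C^2\log^2k)$, with $n=2^{O(k/C)}$, and with gap $k/(2000E)=k^{1-o(1)}$. A factor $2^{o(\sqrt d)}=k^{o(1)}$ is smaller than this gap. The assumed algorithm would therefore solve LWE in time $2^{\mathrm{polylog}(k)+O(k/C)}$. For large enough $C$, this is $O(2^{\beta k})$, a contradiction. ∎

## 8 Auxiliary Technical Lemmata

**Lemma 4.** *Let $\mathcal B$ be a finite set and let $u,v$ be points. Then $W(\mathcal B+\{u\},\mathcal B+\{v\})^2$ is the minimum of $\sum_i\|z_i-z_{i-1}\|^2$ over paths $u=z_0,z_1,\dots,z_k=v$ whose interior points lie in $\mathcal B$.*

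*Proof.* Given a matching, start at the extra point $u$ and repeatedly move to the partner of the current point. By injectivity no element of $\mathcal B$ is visited twice, so we reach the extra point $v$. This path uses a subset of the matched pairs.

Conversely, given a path, delete its loops, match each point to its successor, and match the rest of $\mathcal B$ to itself. ∎

**Lemma 5.** *If $X$ and $Y$ both sum to zero, then $\mathsf{GW}\ge3\lambda_{\min}(XX^\top)\cdot\mathsf{OPT}$.*

*Proof.* Along a direction $Z$ with zero row and column sums, the quadratic part of the objective in (2) is $-8\|XZY^\top\|_F^2$. The objective is thus concave on doubly stochastic matrices, as observed in [34], and is minimized at a permutation. Relabel $Y$ so that this permutation is the identity. Then $\mathsf{GW}=\|D_X-D_Y\|_F^2$, where $D_X,D_Y$ are the matrices of squared distances.

Let $J$ be the orthogonal projection onto the complement of the all-ones vector. Since the clouds are centered, $JD_XJ=-2X^\top X$ and $JD_YJ=-2Y^\top Y$. Hence

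$$\mathsf{GW}\ge4\|X^\top X-Y^\top Y\|_F^2.$$

Lemma 5.4 of [35] states that for any two $d\times n$ matrices,

$$\|X^\top X-Y^\top Y\|_F^2\ge2(\sqrt2-1)\,\lambda_{\min}(XX^\top)\min_{Q\in O(d)}\|QX-Y\|_F^2.$$

The last minimum is at least $\mathsf{OPT}$, and $8(\sqrt2-1)>3$. ∎
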